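# Stein's Identity Is Complete for Score-Based Goodness-of-fit Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the power of goodness-of-fit tests that see a model only through its score function at the data, and that keep their level over all models with Fisher information at most $L$. We prove that Stein's identity is complete for this problem: the rejection rules available at a given model are exactly those justified by the identity and the information bound. For every model and alternative, in every dimension, this gives the optimal sample size up to a universal factor and the optimal error exponent exactly. Both are attained by Stein statistics. As $L\to\infty$, the exponent is asymptotic to $1/L$ times the kernelized Stein discrepancy maximized over normalized kernels. When the score may be queried at arbitrary points, we find the exact optimal power, which is governed by the Fisher divergence. It follows that no score-based test with this level guarantee can avoid the known blindness of Stein tests to mixture weights. We prove that the obstruction persists when all scores are assumed Lipschitz.

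## 1 Introduction

A model with an intractable normalization constant can still be tested against data through its score function $s_q=\nabla\log q$. Liu, Lee and Jordan (2016) and Chwialkowski et al. (2016) showed how to do this with the kernelized Stein discrepancy (KSD). Many later tests use the same input, the pairs $(x_i,s_q(x_i))$. Liu, Lee and Jordan left open how the discrimination power of KSD compares with that of classical tests, of two-sample tests given exact draws from $q$, and of the discrepancy of Gorham and Mackey (2015).

Behind these comparisons is a more basic question. How much evidence against a model do its scores contain, and does Stein's identity extract all of it? The Neyman–Pearson lemma does not answer this, because its test needs the likelihood. We give an answer for every pair of a data distribution $p$ and a model $q$.

**Main Idea.** A general-purpose test must keep its level whichever model supplies the scores. Without any restriction on the model this forces trivial power (Section 5.1). We therefore require the level on all models with $\mathbb E_q[s_qs_q^\top]\preceq LI$. This class contains every model with an $L$-Lipschitz score and, for $L\ge1$, every Gaussian-Bernoulli restricted Boltzmann machine with unit variance.

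Under the null, the pair $(x,s)=(x,s_q(x))$ satisfies
$$\mathbb E[s^\top f(x)+\operatorname{div}f(x)]=0,\qquad \mathbb E[ss^\top]\preceq LI \tag{1}$$
for all smooth, compactly supported $f$. Much more is true of this pair: $s$ is a deterministic function of $x$, it is a gradient, and it determines the law of $x$. Our central result is that none of these further facts increases the power of a test.

To prove it, we replace $\log(p/q)$ by a fine staircase. The resulting model generates data that look like draws from $p$. Its score equals $s_q$ exactly, except on the thin layers where the staircase rises. A valid test cannot reject $q$ until it has had a fair chance of seeing such a layer. Optimizing the placement of the layers turns out to be dual to optimizing a Stein statistic.

This yields a Stein discrepancy $\mathbb H_L(p,q)$ that determines the least sample size $n^*$ at which both errors can be made at most $\alpha$:
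$$\frac{\log(1/4\alpha)}{\mathbb H_L(p,q)}\le n^*\le\frac{2\log(1/\alpha)}{\mathbb H_L(p,q)}+1 .$$
It also gives KSD an operational meaning. If $\mathbb S_k$ denotes the KSD with kernel $k$, then
$$\lim_{L\to\infty}L\,\mathbb H_L(p,q)=\sup_{k(x,x)\le1}\mathbb S_k(p,q).$$
Thus KSD emerges from a testing problem whose statement mentions neither kernels nor Stein's method.

**Related Work.** Earlier power analyses concern particular statistics (Jitkrittum et al., 2017; Schrab et al., 2022; Wu et al., 2022). The minimax lower bounds of Hagrass et al. (2024) hold even for tests that know $q$ completely, so they do not measure the cost of using scores. Cribeiro-Ramallo et al. (2026) give lower bounds for estimating KSD itself.

Blindness to mixture weights was observed by Gorham et al. (2019) and Wenliang and Kanagawa (2020). Closest to our work, Liu, Duncan and Gandy (2023) prove that the KSD test loses power when the Fisher divergence is small. Koehler et al. (2023) relate the efficiency of score matching to isoperimetry. We know of no earlier characterization that covers all score-based tests.

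Several of our tools are standard. Tests of convex hypotheses go back to Le Cam (1973) and Birgé (1984). Duality for e-variables is developed by Grünwald et al. (2024), and their form under moment constraints by Larsson et al. (2025). Martinez-Taboada and Ramdas (2025) use products of Stein statistics for testing. Our construction adapts the laminates of the calculus of variations (Kinderlehrer and Pedregal, 1994; see also Alberti, 1991), in the spirit of Bahadur and Savage (1956). The new step is that the nonconvex null hypothesis can be replaced, without loss, by the convex one in (1).

**Outline.** Section 2 defines the testing problem and Section 3 proves completeness. Section 4 derives the optimal tests and relates them to KSD. Section 5 treats adaptive queries, isoperimetry and Lipschitz scores. Section 6 gives examples and Section 7 concludes. The longer proofs are in the Appendix.

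**Notations.** A *model* is a positive $C^\infty$ probability density on $\mathbb R^d$. Both $p$ and $q$ are models, and $\delta=s_q-s_p$. We write
$$J(q)=\mathbb E_q[s_qs_q^\top],\qquad \mathbb F=\mathbb E_p|\delta|^2,\qquad V=\mathbb E_p|\delta| ,$$
so that $J(q)$ is the Fisher information matrix and $\mathbb F$ is the Fisher divergence. The operator norm is $\|\cdot\|$, and $|v|_C=(v^\top Cv)^{1/2}$ for $C\succeq0$.

## 2 Backgrounds

### 2.1 Stein's Identity and KSD

For a vector field $f$, put
$$\mathcal Af(x,s)=s^\top f(x)+\operatorname{div}f(x),\qquad \mathcal A_qf(x)=\mathcal Af(x,s_q(x)).$$
If $f\in C_c^\infty$, integration by parts gives $\mathbb E_q[\mathcal A_qf]=0$ and $\mathbb E_p[\mathcal A_qf]=\mathbb E_p[\delta^\top f]$.

Suppose $V<\infty$. The KSD of Liu, Lee and Jordan (2016) and its maximal version are
$$\mathbb S_k(p,q)=\mathbb E_{x,x'\sim p}[\delta(x)^\top k(x,x')\delta(x')],\qquad \mathbb S^*(p,q)=\sup_k\mathbb S_k(p,q).$$
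The supremum is over continuous positive definite scalar kernels with $k(x,x)\le1$ for all $x$.

### 2.2 Score-Based Tests

Fix $L>0$, and let $\mathcal Q_L$ be the set of models with $J(q)\preceq LI$. Integration by parts with a cutoff shows that $\nabla^2\log q\succeq-LI$ implies $q\in\mathcal Q_L$. In particular, $\mathcal Q_L$ contains all mixtures of Gaussians with covariance $I/L$.

**Definition 2.1.** A *score-based test* is a measurable rejection probability $\phi((x_1,s_1),\dots,(x_n,s_n))\in[0,1]$. Write $\phi_q(x_1,\dots,x_n)$ for its value when $s_i=s_q(x_i)$. It has *level* $\alpha$ if
$$\mathbb E_{q'^{\otimes n}}[\phi_{q'}]\le\alpha\qquad\text{for every }q'\in\mathcal Q_L .$$
Its *power* at $(p,q)$ is $\mathbb E_{p^{\otimes n}}[\phi_q]$. Let $n^*(p,q)$ be the least $n$ for which some level $\alpha$ test has power at least $1-\alpha$.

**Definition 2.2.** An *$m$-query test* is a randomized procedure that sees the sample and evaluates the score at no more than $m$ adaptively chosen points. Its level and power are defined in the same way.

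**Remark.** Computation is unrestricted, and a test may be designed for the particular pair $(p,q)$. Both allowances strengthen our lower bounds. The level is a finite-sample requirement: an asymptotically calibrated test can beat these bounds only by exceeding its nominal level on some model in $\mathcal Q_L$. Tests that use values of the unnormalized density are not covered.

## 3 Completeness of Stein's Identity

We first describe all laws consistent with (1).

**Definition 3.1.** A *Stein measure* is a nonnegative Borel measure $\Lambda$ on pairs $(x,s)\in\mathbb R^d\times\mathbb R^d$, of mass at most one, such that
$$\int ss^\top d\Lambda\preceq LI,\qquad \int\mathcal Af\,d\Lambda=0\quad\text{for all }f\in C_c^\infty .$$
Let $\mathcal V(q)$ be the set of nonnegative $\mu\in L^1(\mathbb R^d)$ such that the image of $\mu(x)dx$ under $x\mapsto(x,s_q(x))$ is bounded above by a Stein measure.

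Under a Stein measure, $s$ may be random given $x$. The function $\mu$ describes a part of the measure on which $s$ happens to agree with $s_q(x)$.

The simplest examples are built from a model $\rho$ and a function $\theta$. Draw $x\sim\rho$. With probability $\theta(x)$ set $s=s_q(x)$, and otherwise give $s$ the value that makes its conditional mean $s_\rho(x)$. The second moment of $s$ is then
$$\Sigma(\rho,\theta)=J(\rho)+\mathbb E_\rho\Big[\frac{\theta}{1-\theta}(s_q-s_\rho)(s_q-s_\rho)^\top\Big]. \tag{2}$$

**Definition 3.2.** The pair $(\rho,\theta)$ is *feasible* for $q$ if $\rho$ is a model, $\theta:\mathbb R^d\to[0,1)$ is continuous with compact support, and $\Sigma(\rho,\theta)\prec LI$.

The next lemma shows that actual models can imitate these randomized scores.

**Lemma 3.3.** *Let $(\rho,\theta)$ be feasible for $q$. Run an $m$-query test of level $\alpha$ on data from $\rho$, answering its queries with $s_q$. Let $R$ be the event that it rejects, and let $Y$ be the set of queried points. Then*
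$$\mathbb E\Big[\mathbf 1_R\prod_{y\in Y}\theta(y)\Big]\le\alpha .$$

*Proof.* In each small cube, replace $\log(\rho/q)$ by a randomly shifted staircase that is flat on a fraction $\theta$ of each period. See the Appendix. ∎

**Lemma 3.4.** *Every $\mu\in\mathcal V(q)$ is an $L^1$ limit of functions $\rho\theta$ with $(\rho,\theta)$ feasible for $q$.*

*Proof.* Mollify the Stein measure and add a small Gaussian background. See the Appendix. ∎

**Theorem 3.5 (Completeness).** *Let $q$ be a model and let $\psi:(\mathbb R^d)^n\to[0,1]$ be measurable. There is a score-based test of level $\alpha$ with $\phi_q=\psi$ if and only if*
$$\int\psi\,d\mu^{\otimes n}\le\alpha\qquad\text{for all }\mu\in\mathcal V(q). \tag{3}$$

*Proof.* A score-based test queries its $n$ data points, which are almost surely distinct. Lemma 3.3 therefore gives (3) for $\mu=\rho\theta$, and Lemma 3.4 extends it to $\mathcal V(q)$.

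Conversely, assume (3) and set $\phi=\psi\prod_i\mathbf 1\{s_i=s_q(x_i)\}$. For $q'\in\mathcal Q_L$, the law of $(x,s_{q'}(x))$ under $q'$ is a Stein measure. Hence $\mu=q'\mathbf 1\{s_{q'}=s_q\}$ belongs to $\mathcal V(q)$, and the rejection probability under $q'$ is $\int\psi\,d\mu^{\otimes n}\le\alpha$. ∎

The theorem holds at every sample size and makes no reference to an alternative. It therefore applies equally to simple and composite alternatives.

**Remark.** The models built in Lemma 3.3 have score $s_q$ on neighborhoods of the relevant points. So every lower bound derived from that lemma also holds for tests that receive all derivatives of the score.

## 4 Optimal Goodness-of-fit Testing

We now identify the optimal tests. They multiply Stein statistics that have been made positive by a quadratic correction.

**Definition 4.1.** A *Stein e-variable* is a function
$$e(x,s)=1+\mathcal Af(x,s)+s^\top Cs-L\operatorname{tr}C$$
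with $f\in C_c^\infty$, $C\succeq0$ and $\inf_{x,s}e>0$. Put $e_q(x)=e(x,s_q(x))$, and define
$$\mathbb H_L(p,q)=\sup_e\big(-\log\mathbb E_p[1/e_q]\big),\qquad \mathbb D_L(p,q)=\sup_e\mathbb E_p[\log e_q].$$

Jensen's inequality and the choice $e=1$ give $0\le\mathbb H_L\le\mathbb D_L$. By (1), $\mathbb E_{q'}[e_{q'}]\le1$ for all $q'\in\mathcal Q_L$. Markov's inequality then shows that the test
$$\text{reject when}\quad\prod_{i=1}^ne(x_i,s_i)\ge1/\alpha \tag{4}$$
has level $\alpha$.

**Lemma 4.2.** *For all models $p,q$,*
$$\sup_{\mu\in\mathcal V(q)}\int\sqrt{p\mu}\ \ge\ \exp(-\mathbb H_L/2),\qquad \inf_{\mu\in\mathcal V(q)}\mathbb E_p\log\frac p\mu\ \le\ \mathbb D_L .$$

*Proof.* The field $f$ and the matrix $C$ are Lagrange multipliers for the two constraints in (1). See the Appendix. ∎

**Theorem 4.3 (Sample complexity).** *For all models $p,q$, all $L>0$ and all $\alpha\in(0,1/4)$,*
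$$\frac{\log(1/4\alpha)}{\mathbb H_L(p,q)}\le n^*(p,q)\le\frac{2\log(1/\alpha)}{\mathbb H_L(p,q)}+1 .$$
*The upper bound is attained by a test of the form (4).*

*Proof.* If $n\mathbb H_L>2\log(1/\alpha)$, choose $e$ with $(\mathbb E_p[1/e_q])^n\le\alpha^2$. By Markov's inequality, (4) fails to reject with probability at most $\alpha$.

For the lower bound, let $\psi=\phi_q$ come from a test of level $\alpha$ and power at least $1-\alpha$. For $\mu\in\mathcal V(q)$, split the integral below using $1=\psi+(1-\psi)$. Cauchy–Schwarz and Theorem 3.5 give
$$\Big(\int\sqrt{p\mu}\Big)^n=\int\sqrt{p^{\otimes n}\mu^{\otimes n}}\le\Big(\int\psi\,d\mu^{\otimes n}\Big)^{1/2}+\Big(\int(1-\psi)\,dp^{\otimes n}\Big)^{1/2}\le2\sqrt\alpha .$$
Lemma 4.2 now yields $\exp(-n\mathbb H_L)\le4\alpha$. ∎

Apart from rounding, the two bounds differ by a factor below four at $\alpha=0.05$. The factor tends to two as $\alpha\to0$.

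As in the Neyman–Pearson lemma, the choice of $e$ depends on the pair. The optimal exponent, however, is attained by a single test. For each positive integer $r$, consider the Stein e-variables with $e\ge1/r$ and with $f$ supported in the ball of radius $r$. Choose a countable dense subset, using the $C^1$ norm for $f$ and any norm for $C$. Enumerate the union of these subsets as $e^{(1)},e^{(2)},\dots$

> **Algorithm 1: Universal Stein test**
>
> *Input:* sample $\{x_i\}_{i=1}^n$, scores $s_i=s_q(x_i)$, bound $L$, level $\alpha$.
>
> 1. Compute $W_n=\sum_{j=1}^n2^{-j}\prod_{i=1}^ne^{(j)}(x_i,s_i)$.
> 2. Reject if $W_n\ge1/\alpha$.

**Theorem 4.4 (Error exponent).** *Fix $\beta\in(0,1)$. Let $\alpha_n$ be the infimum of the levels of score-based tests with $n$ observations and power at least $\beta$ at $(p,q)$. Then*
$$\lim_{n\to\infty}\frac1n\log\frac1{\alpha_n}=\mathbb D_L(p,q).$$
*Algorithm 1 attains this exponent for all pairs simultaneously: it has level $\alpha$, and $\liminf_n n^{-1}\log W_n\ge\mathbb D_L(p,q)$ almost surely.*

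*Proof.* Under every null, $\mathbb E[W_n]\le1$, which gives the level. Fatou's lemma gives $\sup_j\mathbb E_p\log e^{(j)}_q=\mathbb D_L$. The strong law, applied to each $j$, then gives the claim about $W_n$ and the lower bound on the exponent.

Conversely, take $\mu\in\mathcal V(q)$ with $K=\mathbb E_p\log(p/\mu)<\infty$, and let $\eta>0$. With $p^{\otimes n}$-probability tending to one, $\mu^{\otimes n}\ge\exp(-n(K+\eta))\,p^{\otimes n}$. Theorem 3.5 gives $\alpha_n\ge(\beta-o(1))\exp(-n(K+\eta))$. Now apply Lemma 4.2. ∎

We next express these quantities through KSD.

**Proposition 4.5.** *If $V<\infty$, then*
$$\sqrt{\mathbb S^*(p,q)}=\sup\{\mathbb E_p|\delta|_C:\ C\succeq0,\ \operatorname{tr}C=1\}.$$
*In particular, $V^2/d\le\mathbb S^*\le V^2\le\mathbb F$.*

*Proof.* Let $k$ have reproducing kernel Hilbert space $\mathcal H$, and put $b=\mathbb E_p[\delta(x)k(x,\cdot)]\in\mathcal H^d$. Let $G$ be the Gram matrix of the components of $b$. Then $\mathbb S_k=\operatorname{tr}G=\mathbb E_p[\delta^\top b]$. Since $k(x,x)\le1$, we have $|\delta(x)^\top b(x)|\le|\delta(x)|_G$. Taking $C=G/\mathbb S_k$ when $\mathbb S_k>0$ proves one inequality.

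For the other, take a field $g\in C_c^\infty$ with $|g|\le1$, and let $k(x,x')=g(x)^\top g(x')$. If $\operatorname{tr}C=1$, then
$$\sqrt{\mathbb S_k}=\|\mathbb E_p[g\delta^\top]\|_{\rm Frob}\ge\mathbb E_p[g^\top C^{1/2}\delta].$$
The supremum of the right side over $g$ is $\mathbb E_p|\delta|_C$. The last assertion follows from $C\preceq I$ and the choice $C=I/d$. ∎

**Theorem 4.6 (Operational meaning of KSD).** *Suppose $J(p)$ and $V$ are finite. For every $L>\|J(p)\|$,*
$$\mathbb H_L\le\mathbb D_L\le\log\Big(1+\frac{\mathbb S^*(p,q)}{L-\|J(p)\|}\Big). \tag{5}$$
*Moreover,*
$$\lim_{L\to\infty}L\,\mathbb H_L=\lim_{L\to\infty}L\,\mathbb D_L=\mathbb S^*(p,q).$$

*Proof.* Put $\gamma=L-\|J(p)\|$ and let $e$ be a Stein e-variable. The function $t\mapsto e(x,s_p+t\delta)$ is a nonnegative quadratic with leading coefficient $|\delta|_C^2$. Its discriminant is nonpositive, so $\sqrt{e_q}\le\sqrt{e_p}+|\delta|_C$. Stein's identity gives $\mathbb E_p[e_p]\le1-\gamma\operatorname{tr}C$. By Proposition 4.5 and Cauchy–Schwarz,
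$$\mathbb E_p\sqrt{e_q}\le\sqrt{1-\gamma\operatorname{tr}C}+\sqrt{\mathbb S^*\operatorname{tr}C}\le\sqrt{1+\mathbb S^*/\gamma}.$$
Jensen's inequality gives (5).

For the limit, choose $C$ and $g$ as in the previous proof, so that $f=C^{1/2}g$ has $r=\mathbb E_p[\mathcal A_qf]$ close to $\sqrt{\mathbb S^*}$. For $\eta\in(0,1)$, set
$$e=1+\frac{2r}L\mathcal Af+\frac{(1+\eta)r^2}{L^2}(s^\top Cs-L).$$
Since $|s^\top f|\le|s|_C$, completing the square gives $e\ge\eta/(1+\eta)-O(1/L)$ uniformly. Hence $e$ is a Stein e-variable for large $L$. Drop the nonnegative term in $s^\top Cs$ and use that $\mathcal A_qf$ is bounded. This gives
$$\mathbb E_p[1/e_q]\le1-(1-\eta)r^2/L+O(L^{-2}).$$
Therefore $\liminf L\mathbb H_L\ge\mathbb S^*$, and (5) completes the proof. ∎

Theorems 4.3 and 4.6 give a bound valid for every score-based test:
$$n^*(p,q)\ge\frac{(L-\|J(p)\|)\log(1/4\alpha)}{\mathbb S^*(p,q)}. \tag{6}$$
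It applies to any level $\alpha$ calibration of the graph discrepancy of Gorham and Mackey (2015), of aggregated or regularized KSD, and of learned Stein statistics.

For smooth problems in fixed dimension, the original KSD statistic nearly meets (6). Let $\hat{\mathbb S}$ be the $U$-statistic of Liu, Lee and Jordan (2016) with kernel $\exp(-|x-x'|^2/2h^2)$.

**Proposition 4.7.** *Fix $a>d+2$, $B>0$ and $\alpha\in(0,1/4)$. For $n\ge2$, take $h=n^{-1/a}$ and reject when*
$$\hat{\mathbb S}>\frac{2d(L+h^{-2})}{n\sqrt\alpha}.$$
*This test has level $\alpha$. Suppose $J(p)\preceq LI/2$, and that $g=p\delta\in L^2$ and its Fourier transform $\hat g$ satisfy*
$$\max\Big\{\mathbb E_p|s_q|^2,\ \int|x|^a|g|,\ \int|\omega|^{2a}|\hat g|^2\Big\}\le B .$$
*Then the test has power at least $1-\alpha$ whenever*
$$n\ge C_0\,n^*(p,q)^{(2a+d)/(2a-2d-4)},$$
*where $C_0$ depends only on $a,B,d,L,\alpha$.*

*Proof.* See the Appendix. ∎

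This test knows neither $p$ nor $q$, and the exponent tends to one as the smoothness $a$ grows.

## 5 Related Methods

### 5.1 Fisher Divergence and Adaptive Queries

Some tests evaluate the score away from the data. One example runs unadjusted Langevin dynamics and then applies a two-sample test. The optimal power of all such procedures has an exact formula.

**Theorem 5.1.** *Suppose $J(p)\prec LI$ and $\mathbb F<\infty$. Let $\lambda$ be the largest eigenvalue of $(LI-J(p))^{-1}\mathbb E_p[\delta\delta^\top]$. Over all sample sizes and all $m$-query tests of level $\alpha\in(0,1)$, the supremum of the power at $(p,q)$ is*
$$\min\{1,\ \alpha(1+\lambda)^m\}.$$

*Proof.* Fix $\theta_0<1/(1+\lambda)$. Every continuous, compactly supported $\theta$ with $0\le\theta\le\theta_0$ makes $(p,\theta)$ feasible. Let $\theta$ increase to $\theta_0$ in Lemma 3.3. This bounds the power by $\alpha\theta_0^{-m}$. A matching test is given in the Appendix. ∎

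Note that $\lambda\le\mathbb F/(L-\|J(p)\|)$. The Fisher divergence thus limits the evidence in a score evaluation at a chosen point, as KSD does for an evaluation at a data point.

Letting $L\to\infty$ shows that a test valid for all models has power at most $\alpha$ whenever $J(p)$ and $\mathbb F$ are finite. Some restriction such as $\mathcal Q_L$ is therefore necessary.

### 5.2 Likelihood Ratio Tests and Isoperimetry

The likelihood ratio test distinguishes $p$ from $q$ with $O(\mathrm{TV}(p,q)^{-2})$ observations, with a constant independent of $q$. For score-based tests, the corresponding constant is set by the bottlenecks of $q$. Let the Cheeger constant $\kappa$ be the largest number such that
$$\kappa\,\mathbb E_q|g-\mathbb E_qg|\le\mathbb E_q|\nabla g|$$
for all bounded, locally Lipschitz $g$.

**Theorem 5.2.** *If $J(q)\preceq LI/2$, then*
$$\frac{L}{8\kappa^2}\le\sup_{p\le2q,\ p\ne q}\frac{\mathrm{TV}(p,q)^2}{\mathbb H_L(p,q)}\le\Big(2+\frac{\sqrt{dL}}\kappa\Big)^2 .$$

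*Proof.* See the Appendix. ∎

By Theorem 4.3, the bound $n^*=O(\mathrm{TV}^{-2})$ holds uniformly over these alternatives if and only if $\kappa>0$.

### 5.3 Tests That Assume a Lipschitz Score

The staircases in Lemma 3.3 have large second derivatives. One might hope to escape the lower bounds by excluding such models. A different construction shows that the obstruction remains, with constants independent of the dimension.

**Theorem 5.3.** *Let $s_p$ and $s_q$ be $L$-Lipschitz, let $\mathbb F<\infty$, and let $\alpha\in(0,1/4]$. Define $n^*_{\rm Lip}$ as $n^*$, but require the level over all positive $C^1$ densities with a $21L$-Lipschitz score. Then*
$$\Big(\frac{\sqrt L}{49V}\Big)^{4/5}\le n^*_{\rm Lip}\le C_\alpha\Big(d+\frac{\mathbb F}L\Big)\Big(1+\frac{\sqrt L}V\Big)^4 ,$$
*where $C_\alpha$ depends only on $\alpha$. The upper bound is attained by thresholding the mean of a Stein statistic.*

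*Proof.* See the Appendix. ∎

Recall that $\mathbb S^*\le V^2\le d\,\mathbb S^*$. Suppose $\mathbb F/L$ is polynomially bounded in $d$. Then polynomially many observations suffice under the Lipschitz assumption if and only if $\mathbb S^*/L$ is at least inverse polynomial.

## 6 Examples

We evaluate the bounds with $L=2$ and a fixed $\alpha<1/4$.

**Gaussian Mixture.** Let $R=|b|\ge1$ and $\tau\in(0,1]$, and take
$$q=\tfrac12\mathcal N(b,I)+\tfrac12\mathcal N(-b,I),\qquad p=\tfrac{1+\tau}2\mathcal N(b,I)+\tfrac{1-\tau}2\mathcal N(-b,I).$$
Then $p/q=1+\tau\tanh(b^\top x)$ and $p\delta=-\tau b\operatorname{sech}^2(b^\top x)\,q$. For a standard normal $Z$,
$$\sqrt{\mathbb S^*}=V=\tau Re^{-R^2/2}\,\mathbb E\operatorname{sech}(RZ)\asymp\tau e^{-R^2/2},$$
$$\mathbb F=\tau^2R^2e^{-R^2/2}\,\mathbb E\frac{\operatorname{sech}^3(RZ)}{1-\tau^2\tanh^2(RZ)}\asymp\tau^2Re^{-R^2/2}.$$

Inequality (6) gives $n^*\gtrsim\tau^{-2}e^{R^2}$. The sample mean of $b^\top s_i/R$ matches this by Chebyshev's inequality. Indeed, its terms have mean zero under every null, mean $-V$ under $p$, and bounded variance in both cases. Theorems 5.1 and 5.3 give the other two bounds for tests that use scores.

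| Access to the model | Cost of testing |
|---|---|
| Likelihood ratio | $O(\tau^{-2})$ observations |
| Scores at chosen points, unlimited data | $\Theta(\tau^{-2}e^{R^2/2}/R)$ queries |
| Scores at the data | $\Theta(\tau^{-2}e^{R^2})$ observations |
| Scores at the data, level over $21R^2$-Lipschitz scores | $\Omega(e^{2R^2/5})$ observations |

For $\tau=1$, Liu, Duncan and Gandy (2023) showed that the fixed-kernel KSD test fails when $n=o(e^{R^2/16})$. The third row gives the exact order for the best score-based test of guaranteed level.

**Gaussian-Bernoulli Restricted Boltzmann Machine.** Consider a machine with one hidden unit, weights $b\in\{\pm1\}^d$ and hidden bias $c$. Its visible density is proportional to $e^{-|x|^2/2}\cosh(b^\top x+c)$. This is the mixture above, with $R^2=d$ and $\tau=\tanh c$. A general-purpose score-based test therefore needs $\Theta(e^d)$ observations to detect a fixed change of the bias from zero. A test given the exact mean of $q$ needs $O(1)$. The linear-kernel maximum mean discrepancy test with unlimited exact draws is such a test.

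## 7 Conclusion and Future Directions

Under a bound on Fisher information, Stein's identity accounts for all the power that scores at the data can provide. Stein statistics are optimal for every model and alternative, and maximal KSD measures the available evidence. Their failure on separated modes is shared by every score-based test of guaranteed level.

Two questions remain. For Lipschitz scores we determine the sample complexity only up to a polynomial, and a sharp formula would be useful. It would also be valuable to have a corresponding theory for tests that use values of the unnormalized density, since our staircase models preserve scores but not density ratios.

## Appendix A: Proofs

### Proof of Lemma 3.3

*The construction.* Put $v=\log(\rho/q)$, so that $\nabla v=s_\rho-s_q$. Fix $\eta\in(0,1)$ and a grid of cubes of side $\eta$. For a cube $Q$, let $\theta_Q$ be the minimum of $\theta$ on its closure. Only finitely many $\theta_Q$ are positive. Let $Q^\circ$ be the open concentric cube of side $(1-\eta)\eta$. Choose a smooth $\chi_Q$ with values in $[0,1]$, supported inside $Q$ and equal to one on $Q^\circ$.

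Consider the 1-periodic step function that equals $-1$ on an interval of length $\theta_Q$ and $\theta_Q/(1-\theta_Q)$ on the rest of the period. It has mean zero and mean square $\theta_Q/(1-\theta_Q)$. Mollifying and integrating it gives a smooth 1-periodic function $\Psi_Q$ with
$$\int_0^1(\Psi_Q')^2\le\frac{\theta_Q}{1-\theta_Q},\qquad \Psi_Q'=-1\ \text{ on an open interval $I_Q$ of length }(1-\eta)\theta_Q .$$
Take $\Psi_Q=0$ if $\theta_Q=0$. With independent uniform shifts $U_Q\in[0,1]$, define for $t>0$ the model
$$q_t\ \propto\ \rho\,\exp\Big(t\sum_Q\chi_Q\,\Psi_Q(v/t+U_Q)\Big).$$
As $t\to0$, we have $q_t/\rho\to1$ uniformly, and
$$s_{q_t}=s_\rho+\sum_Q\chi_Q\,\Psi_Q'(v/t+U_Q)\nabla v+t\sum_Q\Psi_Q(v/t+U_Q)\nabla\chi_Q. \tag{A.1}$$

*Fisher information.* Let $w$ be integrable and vanish where $\nabla v=0$. By the implicit function theorem, the image of $w(x)dx$ under $v$ is absolutely continuous. The Riemann–Lebesgue lemma then gives, for every continuous 1-periodic $F$,
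$$\int F(v/t+U_Q)\,w\ \to\ \int_0^1F\cdot\int w .$$
Apply this with $F=\Psi_Q'$, which has mean zero, and with $F=(\Psi_Q')^2$. The $\chi_Q$ have disjoint supports, so
$$J(q_t)\to J(\rho)+\sum_Q\int_0^1(\Psi_Q')^2\cdot\mathbb E_\rho[\chi_Q^2\nabla v\nabla v^\top]\preceq\Sigma(\rho,\theta)\prec LI .$$
For each value of the shifts, $q_t\in\mathcal Q_L$ for all small $t$.

Now run the test on data from $\rho$ with answers from $s_{q_t}$. Since $\mathrm{TV}(q_t^{\otimes n},\rho^{\otimes n})\to0$, it rejects with probability at most $\alpha+o(1)$. By bounded convergence, this remains true after averaging over the shifts.

*Comparison of the two runs.* Call $y$ *flat* if $y\in Q^\circ$ and $v(y)/t+U_Q\in I_Q$ modulo one, for some $Q$. By (A.1), $s_{q_t}=s_\rho-\nabla v=s_q$ near a flat point. Give the run with $s_q$ and the run with $s_{q_t}$ the same data and internal randomness. If every point of $Y$ is flat, the two runs coincide, by induction over the queries.

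The pair $(R,Y)$ comes from the run with $s_q$, so it is independent of the shifts. Let $D$ be the event that the points of $Y$ lie in distinct inner cubes $Q^\circ$. On $D$, the conditional probability that all of them are flat is $\prod_{y\in Y}(1-\eta)\theta_{Q(y)}$, where $Q(y)$ is the cube containing $y$. This does not depend on $t$. Letting $t\to0$ gives
$$\mathbb E\Big[\mathbf 1_R\mathbf 1_D\prod_{y\in Y}(1-\eta)\theta_{Q(y)}\Big]\le\alpha .$$

Average this inequality over a uniform translate of the grid, and let $\eta\to0$. For each fixed finite $Y$, the probability of $D$ tends to one and $\theta_{Q(y)}\to\theta(y)$. Bounded convergence finishes the proof. ∎

### Proof of Lemma 3.4

For a pair $(\rho,\theta)$, write $\nu=\rho(1-\theta)$ and $\zeta=\nabla\rho-\rho\theta s_q$. The random vector described before (2) takes the values $s_q$ and $\zeta/\nu$. Hence
$$\Sigma(\rho,\theta)=\int s_qs_q^\top\rho\theta+\int\frac{\zeta\zeta^\top}\nu. \tag{A.2}$$

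By truncation, we may assume that $\mu$ is bounded and compactly supported. Let $\Lambda$ be its Stein measure, and let $\Lambda'\ge0$ be what remains after subtracting the image of $\mu$. Let $\nu_0$ and $\zeta_0$ be the $x$-marginals of $\Lambda'$ and of $s\Lambda'$. Stein's identity says that, as distributions,
$$\nabla(\mu+\nu_0)=s_q\mu+\zeta_0 .$$

Fix $\varepsilon\in(0,1)$ and a Gaussian density $\gamma$ with $J(\gamma)\preceq\varepsilon LI/2$. Put $c=1-(1-\varepsilon)\Lambda(\mathbb R^{2d})\in[\varepsilon,1]$. Let $k_\sigma$ be a smooth mollifier supported in the ball of radius $\sigma$, and define
$$\mu_\sigma=(1-\varepsilon)\mu*k_\sigma,\qquad \nu=(1-\varepsilon)\nu_0*k_\sigma+c\gamma,\qquad \rho=\mu_\sigma+\nu,\qquad \theta=\mu_\sigma/\rho .$$
Then $\rho$ is a model, and $\theta<1$ is continuous with compact support. Moreover,
$$\zeta=(1-\varepsilon)\zeta_0*k_\sigma+c\nabla\gamma+r_\sigma,\qquad r_\sigma=(1-\varepsilon)\big[(s_q\mu)*k_\sigma-s_q(\mu*k_\sigma)\big].$$

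As $\sigma\to0$, the remainder $r_\sigma$ tends to zero uniformly and is supported in a fixed compact set. Since $\nu\ge\varepsilon\gamma$, we get $\int|r_\sigma|^2/\nu\to0$. For a unit vector $a$, Cauchy–Schwarz at each point gives
$$\int\frac{(a^\top(\zeta-r_\sigma))^2}\nu\le(1-\varepsilon)\int(a^\top s)^2d\Lambda'+\frac{\varepsilon L}2 .$$
Also $\int s_qs_q^\top\mu_\sigma\to(1-\varepsilon)\int s_qs_q^\top\mu$. By (A.2),
$$\limsup_{\sigma\to0}\|\Sigma(\rho,\theta)\|\le(1-\varepsilon)L+\varepsilon L/2<L .$$
So $(\rho,\theta)$ is feasible for small $\sigma$, and $\rho\theta\to(1-\varepsilon)\mu$ in $L^1$. Let $\varepsilon\to0$. ∎

### Proof of Lemma 4.2

Let $\ell(t)$ be either $1/t$ or $-\log t$. We prove
$$\inf_{t>0,\,e}\{t+\mathbb E_p\ell(te_q)\}\ \le\ \Gamma:=\sup_{\mu\in\mathcal V(q)}\ \inf_w\Big\{\int w\mu+\mathbb E_p\ell(w)\Big\}, \tag{A.3}$$
where $w$ ranges over bounded measurable functions with $\inf w>0$.

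*Why (A.3) suffices.* For $\ell(t)=1/t$, the left side is $2\exp(-\mathbb H_L/2)$ and the inner infimum on the right is $2\int\sqrt{p\mu}$. For $\ell(t)=-\log t$, these are $1-\mathbb D_L$ and $1-\mathbb E_p\log(p/\mu)$. The inner infima are found by clipping the pointwise minimizers $\sqrt{p/\mu}$ and $p/\mu$ to $[1/j,j]$ and using monotone convergence.

*A minimax problem.* Let $\mathcal K$ be the set of nonnegative measures on $\mathbb R^{2d}$ with mass at most one and $\int ss^\top d\Lambda\preceq LI$. It is convex and vaguely compact. For $\varepsilon>0$, a nonnegative $g\in C_c(\mathbb R^d)$ and $f\in C_c^\infty$, put
$$H(x,s)=g(x)\mathbf 1\{s=s_q(x)\}-\mathcal Af(x,s),\qquad \Phi=\varepsilon+\mathbb E_p\ell(\varepsilon+g)+\int H\,d\Lambda .$$

The first term of $H$ is upper semicontinuous with compact support. The second is continuous, has compact support in $x$, and grows linearly in $s$. Second moments are bounded on $\mathcal K$, so $\Phi$ is upper semicontinuous and affine in $\Lambda$. It is convex in $(\varepsilon,g,f)$.

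Fan's (1953) minimax theorem applies to any function that is concave and upper semicontinuous on a compact convex set in one argument, and convex in the other. It gives
$$\inf_{\varepsilon,g,f}\ \sup_{\Lambda\in\mathcal K}\Phi=\sup_{\Lambda\in\mathcal K}\ \inf_{\varepsilon,g,f}\Phi .$$

*The right side is at most $\Gamma$.* If $\Lambda$ is not a Stein measure, scaling $f$ makes the infimum $-\infty$. Otherwise, let $\bar\mu$ be the $x$-marginal of the restriction of $\Lambda$ to $\{s=s_q(x)\}$. The density $\mu$ of its absolutely continuous part lies in $\mathcal V(q)$. Let $N$ be a Lebesgue null set carrying its singular part.

Given $w$ and $\varepsilon<\inf w$, take uniformly bounded nonnegative $g_j\in C_c$ converging to $(w-\varepsilon)\mathbf 1_{N^c}$ in $(p+\bar\mu)$-measure. Then $\lim_j\Phi\le\varepsilon+\mathbb E_p\ell(w)+\int w\mu$. Let $\varepsilon\to0$.

*Extracting the e-variable.* For any $\Gamma'>\Gamma$, we now have $\varepsilon,g,f$ with
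$$\varepsilon+\mathbb E_p\ell(\varepsilon+g)+\tau<\Gamma',\qquad \tau=\sup_{\Lambda\in\mathcal K}\int H\,d\Lambda\ge0 .$$
This supremum is a linear program over the cone of finite measures with finite second moment in $s$. Its two constraints are finite-dimensional and hold strictly at $\Lambda=0$. Lagrange duality therefore gives $c\ge0$ and $C\succeq0$ with $c+L\operatorname{tr}C=\tau$ and
$$\int(H-c-s^\top Cs)\,d\Lambda\le0$$
on the whole cone. Point masses show that $H\le c+s^\top Cs$ everywhere.

Set $t=\varepsilon+\tau$ and $e=(\varepsilon+c+\mathcal Af+s^\top Cs)/t$. This has the form in Definition 4.1, with parameters $f/t$ and $C/t$. It satisfies $e\ge\varepsilon/t$ and $te_q\ge\varepsilon+g$. Since $\ell$ is decreasing, $t+\mathbb E_p\ell(te_q)<\Gamma'$. This proves (A.3). ∎

### Proof of Proposition 4.7

The Stein kernel $u_q$ defining $\hat{\mathbb S}$ is positive definite, has mean $\mathbb S_k$, and satisfies $u_q(x,x)=|s_q(x)|^2+d/h^2$. With $M=\mathbb E_p[u_q(x,x)]$, the variance formula for $U$-statistics and Cauchy–Schwarz give
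$$\operatorname{Var}\hat{\mathbb S}\le4M\mathbb S_k/n+4M^2/n^2 .$$
Under a null, $\mathbb S_k=0$ and $M\le d(L+h^{-2})$. Chebyshev's inequality gives the level. It also gives power $1-\alpha$ under the alternative once $nh^2\mathbb S_k$ exceeds a constant. Here and below, constants depend only on $a,B,d,L,\alpha$.

We have $\int|g|=V$, and at least half of this integral comes from the ball of radius $(2B/V)^{1/a}$. Cauchy–Schwarz gives $\int|g|^2\ge cV^{2+d/a}$. Also $\int_{|\omega|>1/h}|\hat g|^2\le Bn^{-2}$.

Suppose that $n^{1-(d+2)/a}\ge C_1V^{-2-d/a}$ with $C_1$ large. Then the frequencies $|\omega|\le1/h$ carry at least half of $\int|\hat g|^2$. With the unitary Fourier transform,
$$\mathbb S_k=(2\pi h^2)^{d/2}\int e^{-h^2|\omega|^2/2}|\hat g|^2\ge c'h^dV^{2+d/a}.$$
Thus $nh^2\mathbb S_k\ge c'C_1$, as required. Finally, (6) and $\mathbb S^*\le V^2$ give $V^{-2}\le C_2\,n^*$. ∎

### Completion of the Proof of Theorem 5.1

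If $\lambda=0$, reject with probability $\alpha$. Otherwise, choose a unit vector $a$ with
$$F_a:=\mathbb E_p(a^\top\delta)^2=\lambda\,(L-a^\top J(p)a).$$
Let $\pi$ be the probability density $p\,(a^\top\delta)^2/F_a$, and fix $\theta_1>1/(1+\lambda)$. We claim that $p$ has a weak neighborhood in which every $q'\in\mathcal Q_L$ satisfies $\pi\{s_{q'}=s_q\}\le\theta_1$.

Suppose not. Then there are $q_j\in\mathcal Q_L$ converging weakly to $p$ for which $G_j=\{s_{q_j}=s_q\}$ has $\pi(G_j)\to\theta\ge\theta_1$. The functions $\sqrt{q_j}$ are bounded in the Sobolev space $H^1$. By Rellich's theorem, a subsequence converges weakly in $H^1$ and strongly in $L^2_{\rm loc}$. Its limit must be $\sqrt p$.

Put $\xi_j=2a^\top\nabla(\sqrt{q_j}-\sqrt p)$ and $\xi=(a^\top\delta)\sqrt p$. Then $\xi_j\to0$ weakly in $L^2$, and
$$\limsup_j\|\xi_j\|_2^2\le L-a^\top J(p)a=F_a/\lambda .$$
On $G_j$ we have $\xi_j-\xi=(a^\top s_q)(\sqrt{q_j}-\sqrt p)$, which tends to zero in $L^2_{\rm loc}$. For a ball $K$, let $z_j=\xi\mathbf 1_K(\mathbf 1_{G_j}-\theta)$. It follows that
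$$\langle\xi_j,z_j\rangle=F_a\,\pi(G_j\cap K)+o(1),\qquad \limsup_j\|z_j\|_2^2\le F_a\theta(1-\theta).$$
Apply Cauchy–Schwarz and let $K$ grow. We get $\theta^2\le\theta(1-\theta)/\lambda$, so $\theta\le1/(1+\lambda)$. This contradiction proves the claim.

We may take the neighborhood to be defined by the means of finitely many bounded continuous functions. Fix $\eta\le\alpha$. For large $n$, a check of their empirical means passes with probability at least $1-\eta$ under $p$, and at most $\eta$ under every model outside the neighborhood.

If this check passes, query $m$ independent points drawn from $\pi$. If all answers agree with $s_q$, reject with probability $\min\{1,\alpha\theta_1^{-m}\}$. This test has level $\alpha$ and power at least $(1-\eta)\min\{1,\alpha\theta_1^{-m}\}$. Let $\eta\to0$ and $\theta_1\to1/(1+\lambda)$. ∎

### Proof of Theorem 5.2

*Lower bound.* By cutoff and mollification, $\kappa$ can be computed using $g\in C_c^\infty$. For such a nonzero $g$, let $p=q(1+\varepsilon(g-\mathbb E_qg))$. Then
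$$\mathrm{TV}(p,q)=\tfrac\varepsilon2\mathbb E_q|g-\mathbb E_qg|,\qquad V=\varepsilon\,\mathbb E_q|\nabla g|,$$
and $J(p)\to J(q)$ as $\varepsilon\to0$. By (5), $\mathbb H_L\le(2+o(1))V^2/L$. Optimize over $g$.

*Upper bound.* Fix $z>\sqrt{\mathbb H_L}$. Lemmas 4.2 and 3.4 give a feasible pair with $\int\sqrt{p\rho\theta}\ge1-z^2/2$. In the notation of (A.2), Cauchy–Schwarz then gives $\int\nu\le z^2$ and $\|p-\rho\|_1\le2z$.

Let $g=\min(\rho/q,2)$. Since $p\le2q$, we have $\|p-gq\|_1\le2z$, and hence $|\mathbb E_qg-1|\le2z$. Also $q\nabla(\rho/q)=\zeta-\nu s_q$. By (A.2),
$$\mathbb E_q|\nabla g|\le\int_{\rho<2q}(|\zeta|+\nu|s_q|)\le z\Big(\int\frac{|\zeta|^2}\nu\Big)^{1/2}+z\big(2\mathbb E_q|s_q|^2\big)^{1/2}\le2z\sqrt{dL}.$$
The triangle inequality gives $2\,\mathrm{TV}(p,q)\le4z+2z\sqrt{dL}/\kappa$. Let $z\to\sqrt{\mathbb H_L}$. ∎

### Proof of Theorem 5.3

Rescale so that $L=1$. Then $v=\log(p/q)$ has $\|\nabla^2v\|\le2$ and $\mathbb E_p|\nabla v|=V$. Steps 1–3 prove the lower bound. Step 1 follows the smoothing idea of Ledoux (1994). Step 2 uses the insertion lemma of Ilmanen (1993), proved by convex envelopes as in Azagra et al. (2018).

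We use two published facts.

* **Caffarelli (2000).** A density whose negative logarithm has Hessian at least $cI$, with $c>0$, is the image of $\mathcal N(0,I)$ under a $c^{-1/2}$-Lipschitz map.
* **Pisier (1986).** For independent standard Gaussian vectors $Z,Z'$ and locally Lipschitz $F$, we have $\mathbb E|F(Z)-F(Z')|\le\sqrt{\pi/2}\,\mathbb E|\nabla F(Z)|$.

*Step 1: separating the levels of $v$.* Consider a test with $n$ observations, and put $a=1/(3\sqrt n)$. Draw $x\sim p$ and $y\sim\mathcal N(x,aI)$. Given $y$, draw an independent copy $x'$ of $x$. The conditional density satisfies Caffarelli's condition with $c=1/(2a)$. The two facts give $\mathbb E|v(x)-v(x')|\le\sqrt{\pi a}\,V$.

Round $v$ down to a grid of spacing $a$, and call the result $\bar v$. Averaging over translates of the grid shows that some translate has $\mathbb P(\bar v(x)\ne\bar v(x'))\le\sqrt{\pi/a}\,V$. Define
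$$G=\{x:\ |\nabla v(x)|\le\sqrt a,\ \ \mathbb P(\bar v(x')\ne\bar v(x)\mid x)\le1/3\}.$$
Markov's inequality gives $p(G^c)\le7V/\sqrt a$. For $z\in G$ and any $x$,
$$|v(x)-v(z)|\le\sqrt a\,|x-z|+|x-z|^2. \tag{A.4}$$

Suppose $z,z'\in G$ and $\bar v(z)\ne\bar v(z')$. The laws of $x'$ given $x=z$ and given $x=z'$ are then at least $1/3$ apart in total variation. The same holds for $\mathcal N(z,aI)$ and $\mathcal N(z',aI)$, whose distance is at most $|z-z'|/\sqrt{2\pi a}$. Hence $a\le2|z-z'|^2$. Together with (A.4), this gives
$$|\bar v(z)-\bar v(z')|\le5|z-z'|^2\qquad\text{for all }z,z'\in G. \tag{A.5}$$

*Step 2: a staircase with Lipschitz gradient.* Define
$$v_+(x)=\min\Big\{v(x)+a,\ \inf_{z\in G}\big[\bar v(z)+10|x-z|^2\big]\Big\},$$
$$v_-(x)=\max\Big\{v(x)-2a,\ \sup_{z\in G}\big[\bar v(z)-10|x-z|^2\big]\Big\}.$$
By (A.4), (A.5) and $0\le v-\bar v<a$, each term defining $v_-$ is at most each term defining $v_+$. So $v_-\le v_+$. Also, $v_-+10|x|^2$ is convex and $v_+-10|x|^2$ is concave.

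The function $F=v_++10|x|^2$ therefore satisfies
$$F(x+u)+F(x-u)-2F(x)\le40|u|^2 .$$
Its convex envelope $\tilde F$ lies between $v_-+10|x|^2$ and $F$. It satisfies the same inequality, as one sees by translating all points of a convex combination by $\pm u$. Thus $\tilde v=\tilde F-10|x|^2$ has a 20-Lipschitz gradient, and $v_-\le\tilde v\le v_+$. For $z\in G$ this implies $|\tilde v(x)-\bar v(z)|\le10|x-z|^2$, so $\nabla\tilde v(z)=0$.

*Step 3: the competing null.* The density $q'\propto qe^{\tilde v}$ has a 21-Lipschitz score, which equals $s_q$ on $G$. Since $\tilde v-v\in[-2a,a]$, Hoeffding's lemma gives $\mathrm{KL}(p\|q')\le9a^2/8$. Pinsker's inequality gives $\mathrm{TV}(p^{\otimes n},q'^{\otimes n})\le1/4$. A test of level $\alpha$ therefore has power at most
$$\alpha+\tfrac14+n\,p(G^c)\le\tfrac12+7\sqrt3\,n^{5/4}V .$$
Power at least $3/4$ forces $n^{5/4}\ge1/(49V)$.

*Step 4: the upper bound.* Take $f=\delta/\sqrt{1+|\delta|^2}$, so that $|f|\le1$ and $\|\nabla f\|\le2$. Let $q'$ have a Lipschitz score. For a field $g\in C_c^\infty$, two integrations by parts give
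$$\mathbb E_{q'}(\mathcal A_{q'}g)^2=\mathbb E_{q'}\big[\operatorname{tr}((\nabla g)^2)-g^\top(\nabla s_{q'})g\big].$$
Apply this to cutoffs of $f$ and pass to the limit. Under every null, $\mathcal A_{q'}f$ has mean zero and variance at most $4d+21$.

Under the alternative, $\mathcal A_qf=\mathcal A_pf+\delta^\top f$ has second moment at most $2(4d+1)+2\mathbb F$. By Jensen's inequality, its mean is at least
$$\mathbb E_p\frac{|\delta|^2}{1+|\delta|}\ge\frac{V^2}{1+V}.$$
Reject when the sample mean of $\mathcal Af(x_i,s_i)$ exceeds half of this last quantity. Chebyshev's inequality gives the stated bound. ∎
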